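# Robust Efficient Frontier Analysis with a Non-Separable Uncertainty Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When the uncertainty in the mean and covariance of asset returns is convex and separable, worst-case mean-variance analysis has an efficient frontier. It is the lower envelope of the frontiers of the individual models, and it is traced out by the portfolios that maximize the worst-case Sharpe ratio. Kim and Boyd, who proved this, asked what happens when the two uncertainties are coupled.

We answer this question for compact convex sets of models and of portfolios. If one portfolio is held throughout, the worst-case Sharpe ratio portfolios suffice in every market for exactly those smooth, strictly monotone preferences that are quasiconvex in mean and variance. If the investor can rebalance at no cost and observes the variance she has accumulated, they suffice in the limit for every continuous monotone preference. The envelope then becomes attainable in the limit, even when the model changes arbitrarily over time. Our main result gives the gap to the envelope with $N$ rebalancing dates. At almost every efficient risk level it is $(2cD+o(1))/N$, where $c$ is the curvature of the envelope and $D$ is an explicit variance. Quadratically spaced dates are asymptotically optimal. For ellipsoidal uncertainty the gap is exponentially small at almost every efficient level. At every efficient level it is either zero for $N=1$ or lies between $e^{-O(N)}$ and $O(N^{-1/2})$.

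## 1 Introduction

We study mean-variance (MV) analysis with $n$ assets. A model is a pair $\theta=(\mu,\Sigma)$ consisting of a mean return vector and a positive definite covariance matrix. Under this model a portfolio $w$ has mean return and variance
$$r(w,\theta)=w^T\mu,\qquad v(w,\theta)=w^T\Sigma w .$$
Admissible portfolios form a nonempty compact convex set $\mathcal W$ on which $\mathbf 1^Tw=1$. The model is known only to lie in a nonempty compact convex set $\mathcal U\subset\mathbb R^n\times\mathbb S^n_{++}$. We call $(\mathcal W,\mathcal U)$ a market. No product structure is imposed on $\mathcal U$.

### 1.1 Robust EF analysis with a separable model

The efficient frontier (EF) of a model, and the lower envelope of all the EFs, are
$$f_\theta(\sigma)=\sup\{r(w,\theta)\mid w\in\mathcal W,\ v(w,\theta)\le\sigma^2\},\qquad F(\sigma)=\inf_{\theta\in\mathcal U}f_\theta(\sigma).$$
Thus $F(\sigma)$ is the return that could be guaranteed at risk $\sigma$ by an investor who is told the model before she invests. The curve $F$ is concave and nondecreasing for $\sigma>\sigma_{\inf}$, where
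$$\sigma_{\inf}^2=\min_{w\in\mathcal W}\max_{\theta\in\mathcal U}v(w,\theta).$$
We call $\sigma>\sigma_{\inf}$ an *efficient level* if $F(\sigma)<\sup F$.

Kim and Boyd [12] treat separable sets $\mathcal U=\mathcal M\times\mathcal S$. They show that $F(\sigma)$ can then be guaranteed without knowledge of the model. The portfolios that do so solve the worst-case Sharpe ratio maximization problem (SRMP)
$$\begin{array}{ll}\text{maximize}&\displaystyle\min_{\theta\in\mathcal U}\frac{r(w,\theta)-\bar r}{\sqrt{v(w,\theta)}}\\ \text{subject to}&w\in\mathcal W\end{array}\tag{1}$$
for varying hypothetical risk-free returns $\bar r$. They also show that an investor with MV preference need consider no other portfolios. Their paper closes by asking whether this characterization extends to non-separable sets.

### 1.2 MV analysis with a non-separable model

The difficulty lies in the shape of the risk-return set
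$$\mathcal P(w)=\{(r(w,\theta),v(w,\theta))\mid\theta\in\mathcal U\}.$$
With a separable model it is a box, and all investors agree on its worst corner. In general it need not have a worst point. One can combine the lowest return with the highest variance, but these may come from different models. The return guaranteed in this way can be an arbitrarily small fraction of $F(\sigma)$ (§5.1).

The coupling also offers an opportunity, since variance, unlike mean return, can be measured while the portfolio is held.

### 1.3 Robust EF analysis with rebalancing

Let the investment period be $[0,1]$. Returns accumulate additively, with increments $\mu(t)\,dt+\Sigma(t)^{1/2}dZ_t$ for a Brownian motion $Z$. The *path* $\theta(t)=(\mu(t),\Sigma(t))$ is an arbitrary measurable function with values in $\mathcal U$.

A *policy with $N$ dates* trades at times $0=t_0<t_1<\cdots$, at most $N$ in number, and pays no transaction costs. At $t_k$ it chooses a portfolio $w_k\in\mathcal W$ and the next date $t_{k+1}$, as deterministic functions of the path before $t_k$. For a given path, the total return is Gaussian with mean and variance
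$$R=\int_0^1r(w(t),\theta(t))\,dt,\qquad V=\int_0^1v(w(t),\theta(t))\,dt,$$
where $w(t)$ is the portfolio held at time $t$. We define the *robust EF with $N$ dates* as
$$f_N(\sigma)=\sup\Big\{\inf_{\text{paths}}R\ \Big|\ \text{policies with $N$ dates and $V\le\sigma^2$ on every path}\Big\}.$$
The robust EF of [12] is $f_1$.

Our lower bounds on the gap $F-f_N$ hold for all policies. Our upper bounds use only *variance feedback* policies. Such a policy fixes its dates in advance and sees only the variance it has accumulated at those dates. This is the quadratic variation of its own return process, so no mean is ever estimated.

Convexity of $\mathcal U$ is no restriction on this analysis. Only averages of the path between dates affect $R$ and $V$, so a compact non-convex set gives the same $f_N$ as its convex hull.

### 1.4 Summary of the paper

**The envelope is the robust EF.** Let $\mathcal T$ be the closure of the set of solutions of (1), over all $\bar r$ for which the optimal value is positive. It is the closure of a curve in $\mathcal W$ (§2).

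**Theorem 1.** *Let $\sigma>\sigma_{\inf}$. There is a constant $C$ such that*
$$0\le F(\sigma)-f_N(\sigma)\le C/\sqrt N,\qquad N\ge1.$$
*The upper bound is achieved by a variance feedback policy that holds only portfolios in $\mathcal T$. The constant depends only on $\sigma$, $\sigma_{\inf}$ and a bound on $|r|$ and $v$.*

*If $\sigma$ is an efficient level and $f_1(\sigma)<F(\sigma)$, then there is $\eta>0$ such that $F(\sigma)-f_N(\sigma)\ge\eta^{N+1}$ for all $N$.*

Appendix A.3 contains the proof. The exponent $1/2$ cannot be improved (§5.2).

**The exact price of non-separability.** Our main result, Theorem 2, shows that the rate $N^{-1/2}$ is exceptional. In every market, at almost every efficient level,
$$f_N(\sigma)=F(\sigma)-\frac{2cD}{N}+o(1/N).$$
Here $c>0$ is the curvature of the envelope in the variance-return plane. The number $D$ is the largest variance of the portfolio's own variance, over all ways of writing a least favorable model as a mixture of models. No smoothness of $\mathcal U$ or $\mathcal W$ is assumed. For ellipsoidal $\mathcal U$ the gap at these levels is exponentially small, which matches the lower bound in Theorem 1 up to the constant in the exponent.

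**Robust portfolio selection.** Without rebalancing, $\mathcal T$ serves a smooth, strictly monotone MV preference in every market if and only if the preference is quasiconvex in $(r,v)$ (Theorem 3). With rebalancing, any policy is dominated, up to a vanishing error, by one that trades only in $\mathcal T$ (Theorem 4).

**Outline.** In §2 we relate $\mathcal T$ to the envelope. The main theorem is in §3, portfolio selection is treated in §4, and two examples are worked out in §5. All proofs not given there are collected in the appendix.

### 1.5 Related literature review

The saddle-point property of the Sharpe ratio over convex sets of models is due to Kim and Boyd [13]. The static frontier $f_1$ takes the worst case of each objective separately, as in Fliege and Werner [7], and so cannot exploit joint uncertainty [9]. Set-based notions of robust efficiency, and their scalarizations, are studied in [4, 6].

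Dynamic robust MV problems are solved in [10, 19] with continuous trading and a risk-free asset. There the risk is the variance of terminal wealth under return-dependent strategies, which is a different criterion from ours. Kim and Wong [11] also assume continuous trading and a risk-free asset. They use the observed instantaneous covariance to hold the variance fixed while earning at least the least favorable Sharpe ratio. This is a counterpart of $f_N\to F$ for a linear envelope. Feedback on realized volatility is used in practice, and is evaluated empirically in [5].

The convergence $f_N\to F$ is an instance of Blackwell's approachability theorem [3], and $N^{-1/2}$ is the usual rate there. See [17] for budget constraints, [16] for faster rates, and [18] for multipliers driven by accumulated constraint violation. We claim no novelty for this convergence.

Logarithmic losses from a hard budget are known for knapsack problems with independent arrivals [1, 15]. Non-uniform dates are known to improve discrete hedging [8]. The simulation in the proof of Theorem 4 is the guide technique of Krasovskii and Subbotin [14], and §5.2 uses a martingale argument in the style of [2].

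To our knowledge, the exact gap against an arbitrary path, the optimal dates, the two exponential bounds, and the characterization in Theorem 3 are new.

## 2 The envelope via worst-case SR maximization

For $\lambda\ge0$ let
$$g_\theta(\lambda)=\max_{w\in\mathcal W}\big(r(w,\theta)-\lambda v(w,\theta)\big),\qquad G(\lambda)=\min_{\theta\in\mathcal U}g_\theta(\lambda).$$
Let $\Theta(\lambda)$ be the set of minimizers, which we call least favorable models.

A continuous concave-convex function on a product of compact convex sets has a saddle point [20]. Hence $G(\lambda)=\max_w\min_\theta(r-\lambda v)$. For $\lambda>0$ the maximizer $w(\lambda)$ is unique, by strict concavity, and so is continuous in $\lambda$.

We fix limit points $w(0)$ and $w(\infty)$ of this curve at its two ends. The first maximizes the worst-case return, and the second has worst-case variance $\sigma_{\inf}^2$. Thus
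$$r(w(\lambda),\theta)-\lambda v(w(\lambda),\theta)\ge G(\lambda),\qquad\theta\in\mathcal U,\quad\lambda\ge0.\tag{2}$$

Write $H(b)=F(\sqrt b)$ for the envelope in the variance-return plane, and put $b_0=\sigma_{\inf}^2$. For $b>b_0$ the portfolio $w(\infty)$ is strictly feasible under every model. Lagrange duality therefore gives $f_\theta(\sqrt b)=\min_{\lambda\ge0}(g_\theta(\lambda)+\lambda b)$, and
$$H(b)=\min_{\lambda\ge0}\,\big(G(\lambda)+\lambda b\big).\tag{3}$$
In particular $H$ is concave. Every minimizer in (3) is a supergradient of $H$ at $b$, and so is positive at efficient levels.

**Proposition 1.**

(a) *The portfolios $w(\lambda)$, $\lambda>0$, are exactly the solutions of (1) with positive optimal value. Hence $\mathcal T$ is the closure of $\{w(\lambda)\mid\lambda>0\}$.*

(b) *If $\lambda>0$ attains the minimum in (3) and $\theta\in\Theta(\lambda)$, then $v(w(\lambda),\theta)=b$ and $r(w(\lambda),\theta)=H(b)$.*

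For the proof, see Appendix A.1. Part (b) says that $w(\lambda)$ lies on the envelope under a least favorable model. Under other models it may have too much risk or too little return, and rebalancing is what corrects this.

## 3 The gap between the robust EF and the envelope

### 3.1 Dispersion and regular risk levels

For $\lambda>0$ define the *dispersion*
$$D(\lambda)=\max\big\{\operatorname{Var}_{\theta\sim\nu}\,v(w(\lambda),\theta)\ \big|\ \nu\text{ is a probability measure on }\mathcal U\text{ with mean in }\Theta(\lambda)\big\}.$$
By weak compactness the maximum is attained, and $D$ is upper semicontinuous.

The dispersion vanishes for separable models. If $\mathcal U$ is the convex hull of finitely many scenarios $\theta_i$, and $\Theta(\lambda)$ is a single point with a unique representation $\sum_i\nu_i\theta_i$, then $D(\lambda)$ is the variance of the numbers $v(w(\lambda),\theta_i)$ under the weights $\nu_i$.

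We call an efficient level $\sigma$ *regular* if the following hold at $b^\star=\sigma^2$, where $\beta$ ranges over points of differentiability of $H$.

- The derivative $\lambda^\star=H'(b^\star)$ exists, and $H'(\beta)=\lambda^\star-c(\beta-b^\star)+o(|\beta-b^\star|)$ for some $c$.
- For every $\epsilon>0$, the set of $\beta$ with $|D(H'(\beta))-D(\lambda^\star)|\le\epsilon$ has density one at $b^\star$.

Monotone functions are differentiable almost everywhere, and measurable functions are approximately continuous almost everywhere. Hence almost every efficient level is regular. Integrating the first condition gives
$$H(b)=H(b^\star)+\lambda^\star(b-b^\star)-\tfrac c2(b-b^\star)^2+o\big((b-b^\star)^2\big).\tag{4}$$
Concavity of $F$ implies $c\ge\lambda^\star/(2\sigma^2)>0$.

### 3.2 The main theorem

Let $f_N^{\rm eq}$ be defined like $f_N$, with the dates fixed at $t_k=k/N$.

**Theorem 2.** *Let $\sigma$ be a regular level, and put $c=-H''(\sigma^2)$ and $D=D(H'(\sigma^2))$.*

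(a) *With freely chosen dates,*
$$\lim_{N\to\infty}N\big(F(\sigma)-f_N(\sigma)\big)=2cD.$$
*For each $\epsilon>0$ there is an integer $M$ such that, for large $N$, a variance feedback policy with dates*
$$t_k=1-\Big(1-\frac k{N-1+M}\Big)^2,\qquad k=0,\ldots,N-1,\tag{5}$$
*has gap at most $(2cD+\epsilon)/N$.*

(b) *With equally spaced dates,*
$$\lim_{N\to\infty}\frac N{\log N}\big(F(\sigma)-f_N^{\rm eq}(\sigma)\big)=\frac{cD}2 .$$

(c) *If $\mathcal U$ is a full-dimensional ellipsoid, then $F(\sigma)-f_N(\sigma)\le Ce^{-\gamma N}$ for some $C,\gamma>0$. This is achieved by a variance feedback policy that holds only portfolios in $\mathcal T$, with dates that approach $1$ geometrically.*

The proof occupies Appendices A.4 and A.5.

The policies are simple. At each date the investor divides her unspent variance budget by the time that remains. She reads off a slope $\lambda$ from a smoothed envelope at this budget rate, and holds $w(\lambda)$. This gives (c) and the order $1/N$ in (a). The exact constants require a small correction to $w(\lambda)$, given in (14).

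The constants can be understood as follows. A step of length $\Delta$, with time $\tau$ remaining, disturbs the budget rate by a quantity of variance about $D\Delta^2/\tau^2$. Because the envelope is curved, this costs about $(cD/2)\Delta^2/\tau$ in return. The sum of $\Delta^2/\tau$ is about $(\log N)/N$ for equal steps. Its least value is about $4/N$, reached when $\sqrt\tau$ decreases in equal steps.

## 4 Robust portfolio selection with MV preference

An MV preference is a function $h(r,v)$ on $\mathbb R\times(0,\infty)$. It is *monotone* if it is nondecreasing in $r$ and nonincreasing in $v$.

### 4.1 Selection without rebalancing

The static problem is
$$\begin{array}{ll}\text{maximize}&\min_{\theta\in\mathcal U}h(r(w,\theta),v(w,\theta))\\ \text{subject to}&w\in\mathcal W.\end{array}\tag{6}$$

**Theorem 3.** *Let $h$ be continuously differentiable, with $h_r>0$ and $h_v<0$. Problem (6) has a solution in $\mathcal T$ in every market if and only if $h$ is quasiconvex. In that case no policy has a higher worst-case value of $h(R,V)$ than this solution. If $h$ is not quasiconvex, there is a counterexample with three assets in which $\mathcal U$ is a line segment.*

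We prove this in Appendix A.6. Quadratic utility $r-\lambda v$ and the value-at-risk criterion $r-\kappa\sqrt v$ are quasiconvex. The preference $r-\kappa v^2$ is not. So the literal extension of the result in [12], to all MV investors, is false.

### 4.2 Selection with rebalancing

**Theorem 4.** *Let $L$ bound $|r|$ and $v$ on $\mathcal W\times\mathcal U$, and let $\Pi$ be any policy. For each $N$ there is a variance feedback policy with $N$ equally spaced dates, holding only portfolios in $\mathcal T$, with the following property. If it yields $(R,V)$ on some path, then there is a path on which $\Pi$ yields $(\tilde R,\tilde V)$ with*
$$R\ge\tilde R-LN^{-1/3},\qquad V\le\tilde V+3LN^{-1/3}.$$
*Consequently, for every continuous monotone $h$, the supremum of $\inf_{\rm paths}h(R,V)$ over all policies equals the supremum over variance feedback policies that trade only in $\mathcal T$.*

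The proof is in Appendix A.7. Investors need not agree on which point of a risk-return set is worst. They can still agree on the family of portfolios to trade.

## 5 Examples

### 5.1 One risky asset and cash

The proofs of Theorem 1 and Theorem 2(a),(b) do not use the constraint $\mathbf 1^Tw=1$. We may therefore let $w\in[0,\bar w]$ be a position in one risky asset financed by cash, with $\mu$ its excess return.

Let $\mathcal U$ be the segment from $(\mu,\Sigma)=(1,1)$ to $(u,u^2)$, where $u>1$, and let $0<\sigma<\bar w$. On this segment $\mu=(\Sigma+u)/(1+u)$. The Sharpe ratio is smallest at $\Sigma=u$, where it equals $S=2\sqrt u/(1+u)$. Hence
$$F(\sigma)=S\sigma,\qquad f_1(\sigma)=\sigma/u,$$
and $f_1/F\to0$ as $u\to\infty$.

Here $c=S/(4\sigma^3)$ and $w(\lambda^\star)=\sigma/\sqrt u$. Mixing the two endpoints gives $D=\sigma^4(u-1)^2/u$. All these levels are regular, so
$$f_N(\sigma)=S\sigma\Big(1-\frac{(u-1)^2}{2uN}+o(1/N)\Big).$$

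### 5.2 A level at which the gap has order $N^{-1/2}$

Take two assets and $w=(1-x,x)$, with $x\in[1/2,4]$. For $y\in[1,3]$ let
$$\mu=\begin{bmatrix}4-y\\5-y\end{bmatrix},\qquad\Sigma=\begin{bmatrix}3&3-y/2\\3-y/2&4-y\end{bmatrix}.$$
Then $\Sigma$ is positive definite, $r=4+x-y$, and $v=3+x(x-y)$. Every EF passes through the point $(\sqrt3,4)$, and $\sigma=\sqrt3$ is an efficient level. We show that
$$F(\sqrt3)-f_N(\sqrt3)\ge\frac3{640\sqrt N}.$$

Fix a policy with $V\le3$ on every path. Denote its step lengths by $\Delta_k$, adding steps of length zero if necessary. Let $\xi_k$ be independent random signs, and put $a=1/(40\sqrt N)$ and $\lambda_0=1/2$. On step $k$ use
$$y_k=1/\lambda_k-\xi_k/2,\qquad\lambda_{k+1}=\lambda_k+a_k\xi_k,$$
where $a_k=a$ if $|\lambda_k-1/2|<1/20$ and $a_k=0$ otherwise. Then $y_k\in[1,3]$. By Kolmogorov's inequality, all $a_k$ equal $a$ with probability at least $3/4$.

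Put $Q_k=\sum_{j<k}\Delta_jx_j(x_j-y_j)$, so that $Q_N\le0$. Given the past, $(x_k-y_k)(1-\lambda_kx_k)$ has mean $-\lambda_k(x_k-1/\lambda_k)^2\le0$. Summation by parts gives
$$\begin{aligned}\mathbf E\,R-4&\le\mathbf E\sum_k\lambda_k(Q_{k+1}-Q_k)=\mathbf E\,\lambda_NQ_N-\mathbf E\sum_ka_k\xi_kQ_{k+1}\\&\le-\tfrac12\,\mathbf E\sum_ka_k\Delta_kx_k\le-\tfrac{3}{16}a .\end{aligned}$$
Some realization of the signs therefore gives a path with $R\le4-3a/16$. This proves the claim, and shows that the exceptional set in Theorem 2 can be nonempty.

## 6 Conclusions

With a non-separable model, the worst-case Sharpe ratio portfolios remain the right family to trade, and the envelope remains the right frontier. What changes is that a single portfolio no longer suffices. At almost every efficient level, the number of dates needed to come within $\epsilon$ of the envelope is asymptotic to $2cD/\epsilon$ when $D>0$. For ellipsoids it is of order $\log(1/\epsilon)$, unless one date is already enough.

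We have not classified the rates at the exceptional levels. Transaction costs and noisy measurements of variance are also outside our analysis.

## A Proofs

In A.1–A.5 we write $b^\star=\sigma^2$ and $H^\star=H(b^\star)$. We fix $m>0$ with $\Sigma\succeq mI$ on $\mathcal U$. We also fix $L\ge2b^\star$ that bounds $|r|$, $v$ and their Lipschitz constants. (The upper bound in Theorem 1 does not use $m$ or the Lipschitz constants.) Then $|H|\le L$ on $(b_0,\infty)$, and $H$ is constant on $[L,\infty)$.

### A.1 Proof of Proposition 1

Let $\lambda>0$ and $\theta\in\Theta(\lambda)$. By (2), $w(\lambda)$ maximizes the strongly concave function $r(\cdot,\theta)-\lambda v(\cdot,\theta)$. With $d=\|w-w(\lambda)\|$, this gives
$$r(w,\theta)-\lambda v(w,\theta)\le G(\lambda)-\lambda md^2 .\tag{7}$$
Since $|v(w,\theta)-v(w(\lambda),\theta)|\le Ld$, it follows that for every real $x$,
$$r(w,\theta)-xv(w,\theta)\le G(\lambda)-(x-\lambda)\,v(w(\lambda),\theta)+\frac{L^2(x-\lambda)^2}{2\lambda m}-\frac{\lambda m}2d^2 .\tag{8}$$

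*Part (b).* For $x\ge0$, (3) gives $g_\theta(x)+xb\ge H(b)=G(\lambda)+\lambda b$. Combining this with (8),
$$(x-\lambda)\big(b-v(w(\lambda),\theta)\big)+O\big((x-\lambda)^2\big)\ge0$$
for $x$ on both sides of $\lambda$. So $v(w(\lambda),\theta)=b$, and $r(w(\lambda),\theta)=G(\lambda)+\lambda b=H(b)$.

*Part (a).* Fix $\lambda>0$ and $\theta^\star\in\Theta(\lambda)$. Put
$$s=\sqrt{v(w(\lambda),\theta^\star)},\qquad\kappa=2\lambda s,\qquad\bar r=G(\lambda)-\lambda s^2.$$
By (2), under every model $w(\lambda)$ satisfies $r-\bar r\ge\lambda(v+s^2)\ge\kappa\sqrt v$.

Under $\theta^\star$, the concave function $r-\kappa\sqrt v$ of $w$ has the same gradient at $w(\lambda)$ as $r-\lambda v$. It is therefore maximized there, with value $\bar r$. So no portfolio has Sharpe ratio above $\kappa$ under $\theta^\star$, and $w(\lambda)$ solves (1).

Conversely, let $w$ solve (1) with value $\kappa>0$. The convex set $\mathcal P(w)$ misses the open convex set $\{r<\bar r+\kappa\sqrt v,\ v>0\}$, and touches its boundary at some $v=s^2$. A line separating the two sets must be the tangent there. Thus $\min_\theta(r-\lambda v)=\bar r+\kappa s/2$ at $w$, where $\lambda=\kappa/(2s)$.

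If $G(\lambda)$ were larger than this, then $w(\lambda)$ would satisfy $r>\bar r+\kappa s/2+\lambda v\ge\bar r+\kappa\sqrt v$ under every model. This contradicts the optimality of $w$. Hence $w=w(\lambda)$. ∎

### A.2 The budget rate

Suppose time $\tau$ remains and the unspent variance budget is $\tau b$. We call $b$ the budget rate. Hold $w$ for a time $\Delta<\tau$, during which the path has average $\theta\in\mathcal U$. Write $r,v$ for the values at $(w,\theta)$, and put $\tau'=\tau-\Delta$ and $\rho=\Delta/\tau'$. The new budget rate is $b'=b+\rho(b-v)$.

For a differentiable concave function $\phi$, with $\lambda=\phi'(b)$, direct expansion gives
$$\Delta r+\tau'\phi(b')-\tau\phi(b)=\Delta\,\Gamma,\qquad\Gamma=r-\lambda(v-b)-\phi(b)-B/\rho,\tag{9}$$
where $B=\phi(b)+\lambda(b'-b)-\phi(b')\ge0$.

We call $\phi$ a *minorant* with parameters $\delta,\kappa>0$, where $b_0+\delta<b^\star$, if the following hold.

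- It is concave and nondecreasing, and $\phi'$ is $\kappa$-Lipschitz.
- It satisfies $\phi\le H$ on $(b_0,\infty)$, and is constant on $[L,\infty)$.
- It satisfies $\phi(b_0+\delta)\le-L$.

For a minorant, $B=0$ when $b\ge L$, and $B\le\kappa\rho^2(v-b)^2/2$ always. By (2) and (3), the choice $w=w(\phi'(b))$ gives
$$\Gamma\ge H(b)-\phi(b)-\kappa L^2\rho/2\qquad\text{for every }\theta\in\mathcal U.\tag{10}$$

Fix remaining times $1=\tau_0>\cdots>\tau_p>0$, with $p\le N-1$. Put $\Delta_k=\tau_k-\tau_{k+1}$ and $\rho_k=\Delta_k/\tau_{k+1}$, and suppose that $\rho_k\le\delta/L$ for $k<p$.

Consider any policy that switches for good to $w(\infty)$ at the first date at which $k=p$ or the budget rate is at most $b_0+\delta$. A step lowers the budget rate by at most $\rho_kL\le\delta$. The rate at the switch is therefore at least $b_0$, and so $V\le\sigma^2$ on every path.

After a switch at date $k$ the return is at least $-L\tau_k$. This is at least $\tau_k\phi(b)$ if the rate $b$ is at most $b_0+\delta$, and at least $\tau_p\phi(b)-2L\tau_p$ if $k=p$. Suppose that before the switch the portfolios are chosen so that $\Gamma\ge-K\rho_k$, for some $K\ge0$. Summing (9) gives
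$$R\ge\phi(b^\star)-K\sum_{k<p}\Delta_k\rho_k-2L\tau_p .\tag{11}$$

We use three schedules.

- *Quadratic.* Take (5), with $p=N-1$. Put $J=N-1+M$ and $j=J-k$. For $k<p$ we have $j\ge M+1$, $\Delta_k=(2j-1)/J^2$ and $\rho_k=(2j-1)/(j-1)^2$. Hence
$$\rho_k\le\frac3M,\qquad\sum_{k<p}\Delta_k\rho_k\le\frac{(2+1/M)^2}N,\qquad\tau_p\le\frac{M^2}{N^2}.\tag{12}$$
- *Equal.* Take $\tau_k=1-k/N$ and $p=N-M$. Then
$$\rho_k\le\frac1M,\qquad\sum_{k<p}\Delta_k\rho_k=\frac1N\sum_{j=M}^{N-1}\frac1j,\qquad\tau_p=\frac MN.\tag{13}$$
- *Geometric.* Take $\tau_k=(1+\rho)^{-k}$ and $p=N-1$. Then $\rho_k=\rho$.

### A.3 Proof of Theorem 1

*The inequality $f_N\le F$.* On a constant path $\theta$, the time average of $w(t)$ has mean return $R$ and, by convexity, variance at most $V$. So $V\le\sigma^2$ implies $R\le f_\theta(\sigma)$.

*The upper bound on the gap.* Put $\delta=(b^\star-b_0)/2$ and $\Lambda=2L/\delta$. Since $H$ is concave, nondecreasing and bounded by $L$,
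$$H(b)\ge H^\star-\Lambda(b^\star-b)_+,\qquad b>b_0.$$
Let $\epsilon=b^\star/\sqrt N$. Define $s(x)=(x+\epsilon)^2/(4\epsilon)$ for $|x|\le\epsilon$, and $s(x)=x_+$ otherwise. Then $\phi(b)=H^\star-\Lambda s(b^\star-b)$ is a minorant with $\kappa=\Lambda/(2\epsilon)$, and $\phi(b^\star)=H^\star-\Lambda\epsilon/4$.

Use the portfolios $w(\phi'(b))$ and the quadratic schedule with $M=\lceil3L/\delta\rceil$. By (10)–(12), the gap is at most
$$\frac{\Lambda\epsilon}4+\frac{9\Lambda L^2}{4\epsilon N}+\frac{2LM^2}{N^2}=O(N^{-1/2}).$$

*The lower bound on the gap.* Let $\lambda>0$ attain the minimum in (3) at $b^\star$. Put $w^\star=w(\lambda)$ and take $\theta^\star\in\Theta(\lambda)$.

Suppose that, for some $\eta\in(0,1/2)$ and some $N$, a policy guarantees $V\le b^\star$ and $R\ge H^\star-\epsilon$, where $\epsilon=\eta^{N+1}$. The implied constants below do not depend on $\eta$ or $N$.

Run the policy on the constant path $\theta^\star$. By (7), on step $j$,
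$$r_j-H^\star\le\lambda(v_j-b^\star)-\lambda md_j^2,\qquad d_j=\|w_j-w^\star\|.$$
Summing over the steps gives $\sum_j\Delta_jd_j^2=O(\epsilon)$ and $0\le b^\star-V=O(\epsilon)$.

Let $k$ be the first step with $\tau_{k+1}\le\eta\tau_k$. It exists because the last step ends at $\tau=0$. Then $\tau_k\ge\eta^{N-1}$, so $\epsilon\le\eta^2\tau_k$. Since $\Delta_k\ge\tau_k/2$, we get $d_k=O(\eta)$.

By Proposition 1(b), $v_j=b^\star+O(d_j)$. By the Cauchy–Schwarz inequality, the budget unspent at date $k$ is
$$(b^\star-V)+\sum_{j\ge k}\Delta_jv_j=\tau_kb^\star+O(\epsilon+\sqrt{\tau_k\epsilon})=\tau_k\big(b^\star+O(\eta)\big).$$
Summing the inequality for $r_j$ over $j<k$, the return earned before date $k$ is at most $(1-\tau_k)H^\star+O(\eta)\tau_k$.

Now change the path, from date $k$ on, to any constant $\theta\in\mathcal U$. This does not affect $w_k$ or $\Delta_k$. Step $k$ covers all but a fraction $\eta$ of the remaining time, so the two guarantees imply
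$$v(w^\star,\theta)\le b^\star+O(\eta),\qquad r(w^\star,\theta)\ge H^\star-O(\eta).$$
If such a policy exists for arbitrarily small $\eta$, then holding $w^\star$ throughout shows that $f_1(\sigma)=F(\sigma)$. Otherwise some $\eta$ gives the stated bound for all $N$. ∎

### A.4 Proof of Theorem 2: upper bounds on the gap

**Lemma 1.** *For each $\epsilon>0$ there is $\eta>0$ such that*
$$\max_{w\in\mathcal W}\min_{\theta\in\mathcal U}\big[r-\lambda v-\alpha(v-b)^2\big]\ge G(\lambda)-\alpha(D+\epsilon)\tag{14}$$
*whenever $|b-b^\star|<\eta$, $|\lambda-\lambda^\star|<\eta$ and $0<\alpha<\eta$.*

*Proof.* Suppose (14) fails along a sequence $(b_j,\lambda_j,\alpha_j)\to(b^\star,\lambda^\star,0)$. Let $A_j$ be its left-hand side.

For large $j$ the function $x\mapsto\lambda_jx+\alpha_j(x-b_j)^2$ is convex and increasing on $x\ge0$, so the bracket is concave in $w$. By the minimax theorem there is a probability measure $\nu_j$ on $\mathcal U$ with
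$$A_j=\max_{w\in\mathcal W}\mathbf E_{\nu_j}\big[r-\lambda_jv-\alpha_j(v-b_j)^2\big].$$
Pass to a subsequence along which $\nu_j\to\nu$ weakly. The mean $\bar\theta_j$ of $\nu_j$ satisfies
$$g_{\bar\theta_j}(\lambda_j)-\alpha_jL^2\le A_j\le G(\lambda_j).$$
So the mean of $\nu$ lies in $\Theta(\lambda^\star)$. By Proposition 1(b), $v(w(\lambda^\star),\cdot)$ has mean $b^\star$ under $\nu$.

Taking $w=w(\lambda_j)$ and using (2), we get
$$\frac{G(\lambda_j)-A_j}{\alpha_j}\le\mathbf E_{\nu_j}\big(v(w(\lambda_j),\theta)-b_j\big)^2\longrightarrow\operatorname{Var}_\nu v(w(\lambda^\star),\theta)\le D.$$
This is a contradiction. ∎

*A minorant that touches $H$.* Fix $\epsilon>0$ and let
$$q(b)=H^\star+\lambda^\star(b-b^\star)-\tfrac12(c+\epsilon)(b-b^\star)^2.$$
By (4), we can choose $\delta>0$ with $3\delta<b^\star-b_0$ such that $q<H$ and $q'>0$ for $0<|b-b^\star|\le2\delta$. Choose $A$ so large that
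$$\tilde q(b)=q(b)-A\big((|b-b^\star|-\delta)_+\big)^2$$
is less than $-L$ for $|b-b^\star|\ge2\delta$.

Let $\phi$ equal $\tilde q$ up to its maximizer, which lies in $(b^\star+\delta,b^\star+2\delta)$, and be constant afterwards. Then $\phi$ is a minorant, and $\phi=q$ on $[b^\star-\delta,b^\star+\delta]$. Since $H$ is nondecreasing, $\phi<H$ except at $b^\star$.

Let $I$ be any open interval around $b^\star$. On $[b_0+\delta,\infty)\setminus I$, the difference $H-\phi$ is bounded below by a positive constant. By (10), for small $\rho$ the portfolio $w(\phi'(b))$ gives $\Gamma\ge0$ there. It remains to treat $b\in I$.

*Parts (a) and (b).* If $I$ and $\rho$ are small and $b\in I$, then $b'$ also lies where $\phi=q$. Hence $B/\rho=\alpha(v-b)^2$, with $\alpha=(c+\epsilon)\rho/2$. Hold a maximizer in (14), with $\lambda=\phi'(b)$. Since $G(\lambda)+\lambda b\ge H(b)\ge\phi(b)$, we get
$$\Gamma\ge-K\rho,\qquad K=(c+\epsilon)(D+\epsilon)/2.$$
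For large $M$, (11) and (12) bound the gap by $K(2+1/M)^2/N+O(N^{-2})$. With equal spacing, (11) and (13) bound it by $(K\log N+O(1))/N$. Taking $\epsilon$ small and $M$ large gives the upper bounds in (a) and (b).

*Part (c).* On a full-dimensional ellipsoid, a nonzero linear function $\ell$ has a unique minimizer $\theta_\ell$, and
$$\ell(\theta)-\ell(\theta_\ell)\ge\gamma_0\|\ell\|\,\|\theta-\theta_\ell\|^2$$
for a constant $\gamma_0>0$. This follows from the case of a ball by an affine change of variables.

Let $b\in I$ and $\lambda=\phi'(b)$, with $I$ so small that $\lambda$ is bounded away from zero. Apply the inequality to $\ell=r(w(\lambda),\cdot)-\lambda v(w(\lambda),\cdot)$, whose norm is at least $\|w(\lambda)\|\ge n^{-1/2}$. Every element of $\Theta(\lambda)$ minimizes $\ell$, so $\Theta(\lambda)=\{\theta_\ell\}$. Writing $v_\lambda=v(w(\lambda),\theta_\ell)$, we obtain, at $w(\lambda)$,
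$$r-\lambda v\ge G(\lambda)+\gamma_1(v-v_\lambda)^2,$$
with $\gamma_1>0$ independent of $b$ and $\theta$.

Next put $x=\lambda-\gamma_2(b-v_\lambda)$. Choose $\gamma_2>0$ so small that $x\ge0$ and $\gamma_2L^2\le\lambda m$ for all $b\in I$. By (3) and (8),
$$\phi(b)\le H(b)\le g_{\theta_\ell}(x)+xb\le G(\lambda)+\lambda b-\tfrac12\gamma_2(b-v_\lambda)^2 .$$
Holding $w(\lambda)$ therefore gives
$$\Gamma\ge\gamma_1(v-v_\lambda)^2+\tfrac12\gamma_2(b-v_\lambda)^2-\tfrac12\kappa\rho(v-b)^2.$$
This is nonnegative for a sufficiently small fixed $\rho$. With the geometric schedule and $K=0$, (11) bounds the gap by $2L(1+\rho)^{1-N}$. ∎

### A.5 Proof of Theorem 2: lower bounds on the gap

Since $f_N^{\rm eq}\le f_N\le F$, we may assume $D>0$. Fix $\epsilon\in(0,\min\{c,D\})$ so small that
$$\epsilon L^2\le\lambda^\star m/4,\qquad K:=(c-\epsilon)(D-\epsilon)/2-\epsilon>0.$$
Write $y=b-b^\star$, and now let
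$$q(b)=H^\star+\lambda^\star y-\tfrac12(c-\epsilon)y^2,\qquad\lambda=q'(b).$$

*A random model for each budget rate.* By regularity, for each $b$ near $b^\star$ we can choose a point $\beta$ at which $H$ is differentiable, such that
$$\beta-b=o(y),\qquad D(\lambda_\beta)\ge D-\epsilon,\qquad\text{where }\lambda_\beta=H'(\beta).$$
(For $b=b^\star$ take $\beta=b^\star$.) Let $\nu_b$ attain the maximum defining $D(\lambda_\beta)$, and let $\theta_b\in\Theta(\lambda_\beta)$ be its mean.

We have $G(\lambda_\beta)=H(\beta)-\lambda_\beta\beta$ by (3), and $v(w(\lambda_\beta),\theta_b)=\beta$ by Proposition 1(b). Apply (8) at $\lambda_\beta$, with $x=\lambda$. For any $w$, with $d=\|w-w(\lambda_\beta)\|$,
$$\mathbf E_{\nu_b}[r-\lambda(v-b)]\le H(\beta)+\lambda(b-\beta)+\frac{L^2(\lambda-\lambda_\beta)^2}{2\lambda_\beta m}-\frac{\lambda_\beta m}2d^2 .$$
By regularity and (4),
$$\lambda-\lambda_\beta=\epsilon y+o(y),\qquad H(\beta)+\lambda(b-\beta)=q(b)-\tfrac12\epsilon y^2+o(y^2).$$
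By the choice of $\epsilon$, the third term on the right is at most $\epsilon y^2/8+o(y^2)$. So there is $\delta>0$ such that, for $|y|\le\delta$, we have $\lambda>0$ and
$$\mathbf E_{\nu_b}[r-\lambda(v-b)]-q(b)\le-\tfrac14\epsilon y^2-\tfrac14\lambda^\star md^2\qquad\text{for all }w\in\mathcal W.\tag{15}$$

Let $\phi=q$ for $|y|\le\delta$, and extend $\phi$ to $\mathbb R$ by its tangent lines. For $|y|>\delta$, use the measure and the model of the nearer endpoint. On a tangent line, $\lambda=\phi'(b)$ and $\phi(b)-\lambda b$ are constant. Hence (15) holds for all real $b$, with $\phi$ in place of $q$ and $\min\{y^2,\delta^2\}$ in place of $y^2$.

*One step.* If $|y|>\delta/2$, then (15) and $B\ge0$ give $\mathbf E_{\nu_b}\Gamma\le-\epsilon\delta^2/16$.

If $|y|\le\delta/2$ and $\rho$ is small, then $B/\rho=(c-\epsilon)\rho(v-b)^2/2$. Moreover,
$$\mathbf E_{\nu_b}(v-b)^2\ge\operatorname{Var}_{\nu_b}v(w,\theta)\ge D-\epsilon-O(d).$$
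By (15),
$$\mathbf E_{\nu_b}\Gamma\le-\tfrac12(c-\epsilon)(D-\epsilon)\rho+O(\rho d)-\tfrac14\lambda^\star md^2\le-\tfrac12(c-\epsilon)(D-\epsilon)\rho+O(\rho^2).$$
Consequently there is $\bar\rho>0$ with the following property: for all $b$, all $w$ and all $\rho\le\bar\rho$, some $\theta\in\mathcal U$ gives $\Gamma\le-K\rho$.

*Constructing the path.* Fix a policy with $N\ge2$ dates and $V\le b^\star$ on every path. Subdivide its steps at the remaining times $(1+\bar\rho)^{-j}$, for $j=1,\ldots,J$, where $J$ is the least integer such that $\bar\tau=(1+\bar\rho)^{-J}\le N^{-2}$. Then $J=O(\log N)$.

Before the remaining time reaches $\bar\tau$ there are at most $N+J$ subintervals, each with $\rho_k\le\bar\rho$. At the start of each one, its length and the portfolio held are determined by the past. On it we choose a constant model with $\Gamma\le-K\rho_k$.

When time $\bar\tau$ remains and the budget rate is $b$, use $\theta_b$ until the end. On this last interval, (15) gives $\int(r-\lambda v)\,dt\le\bar\tau(\phi(b)-\lambda b)$, whatever portfolios are held. Since $\lambda>0$ and $\int v\,dt\le\bar\tau b$, the return on it is at most $\bar\tau\phi(b)$. Summing (9) yields
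$$R\le H^\star-K\sum_k\Delta_k\rho_k .\tag{16}$$

*Part (a).* We have
$$\Delta_k\rho_k=\frac{(\tau_k-\tau_{k+1})^2}{\tau_{k+1}}\ge4\big(\sqrt{\tau_k}-\sqrt{\tau_{k+1}}\big)^2.$$
By the Cauchy–Schwarz inequality, the sum in (16) is at least $4(1-1/N)^2/(N+J)$. Hence $\liminf N(F-f_N)\ge4K$. Letting $\epsilon\to0$ gives $2cD$.

*Part (b).* With equal spacing, omit the subdivision and take $\bar\tau=M/N$, for a fixed integer $M\ge1/\bar\rho$. By (13), the sum in (16) is $(\log N+O(1))/N$. Letting $\epsilon\to0$ gives $cD/2$. ∎

### A.6 Proof of Theorem 3

*Sufficiency.* Let $h$ be quasiconvex, and let $\hat w$ solve (6) with value $h^\star$. The set $\mathcal K=\{h<h^\star\}$ is nonempty, open, convex and disjoint from $\mathcal P(\hat w)$. So there are $(\alpha,\beta)\ne0$ and $\gamma$ such that $\alpha r-\beta v<\gamma$ on $\mathcal K$ and $\alpha r-\beta v\ge\gamma$ on $\mathcal P(\hat w)$. Monotonicity of $h$ forces $\alpha,\beta\ge0$.

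Put $\lambda=\beta/\alpha\in[0,\infty]$. The portfolio $w(\lambda)$ maximizes $\min_\theta(\alpha r-\beta v)$. Therefore $\mathcal P(w(\lambda))$ also misses $\mathcal K$, and $w(\lambda)$ solves (6).

Against any policy, choose on each step a model that puts $(r,v)$ in the convex set $\{h\le h^\star\}$. Then $(R,V)$ lies in this set, so rebalancing does not help.

*Necessity.* Suppose $h$ is not quasiconvex. Then on some segment it takes a value greater than its values at both ends. By Sard's theorem, we can choose an intermediate regular value $h^\star$ of its restriction to the segment.

This gives a subsegment with endpoints $z_i=(r_i,v_i)$, $i=1,2$, such that $h=h^\star$ at the endpoints, $h>h^\star$ between them, and the derivative along the segment is nonzero at both endpoints. By strict monotonicity we may assume $v_1<v_2$, and $\lambda_0=(r_2-r_1)/(v_2-v_1)$ is positive. The signs of the two derivatives show that the numbers $\lambda_i=-h_v(z_i)/h_r(z_i)$ satisfy $\lambda_1<\lambda_0<\lambda_2$.

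Let $\alpha(\cdot)$ and $\beta(\cdot)$ be the affine functions with
$$\alpha(\lambda_0)=\beta(\lambda_0)=1,\qquad\alpha(\lambda_1)=-1-\lambda_2/\lambda_0,\qquad\beta(\lambda_2)=-2.$$
Define vectors $a_i,e_i\in\mathbb R^2$ by
$$a_1-\lambda e_1=(1,\alpha(\lambda)),\qquad a_2-\lambda e_2=(\beta(\lambda),\lambda/\lambda_0).$$
Take three assets, with $w=(1-x_1-x_2,x_1,x_2)$, $x\ge0$ and $x_1+x_2\le\epsilon$. Let $\mathcal U$ be the segment between the two models given by
$$r(w,\theta_i)=r_i+a_i^Tx,\qquad v(w,\theta_i)=v_i+e_i^Tx+A\|x\|^2 .$$
The corresponding quadratic forms are $v_i(\mathbf 1^Tw)^2+(\mathbf 1^Tw)\,e_i^Tx+A\|x\|^2$, which are positive definite for large $A$.

The portfolio $x=0$ has worst-case value $h^\star$. Since $(a_1-\lambda_1e_1)+(a_2-\lambda_2e_2)=(-1,-1)$,
$$\sum_{i=1}^2\frac{h(r(w,\theta_i),v(w,\theta_i))-h^\star}{h_r(z_i)}=-(x_1+x_2)+o(\|x\|).$$
For small $\epsilon$, every other portfolio therefore has worst-case value below $h^\star$. So $x=0$ is the unique solution of (6).

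Every element of $\mathcal T$ either maximizes $\min_\theta(r-\lambda v)$ for some $\lambda\ge0$ or minimizes the worst-case variance. The portfolio $x=0$ does neither.

- For $\lambda<\lambda_0$, only $\theta_1$ is worst, and increasing $x_1$ improves the objective.
- For $\lambda=\lambda_0$, increasing $x_1$ improves it under both $\theta_1$ and $\theta_2$.
- For $\lambda>\lambda_0$, only $\theta_2$ is worst, and increasing $x_2$ improves it.
- The worst-case variance occurs only at $\theta_2$, and decreases with $x_2$, since the second entry of $e_2$ is $-1/\lambda_0$.

Hence the solution of (6) is not in $\mathcal T$. ∎

### A.7 Proof of Theorem 4

The investor simulates $\Pi$ on a fictitious path that she builds as she goes. Let $Q_k$ be her own accumulated variance at $t_k=k/N$, minus that of the simulation. Put $\epsilon=LN^{-2/3}$ and $\lambda_k=(Q_k)_+/\epsilon$.

On $[t_k,t_{k+1})$ she holds $w(\lambda_k)$, and extends the fictitious path by a constant model in $\Theta(\lambda_k)$. This is a variance feedback policy.

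During this interval, $r-\lambda_kv\ge G(\lambda_k)$ for her, by (2). In the simulation $r-\lambda_kv\le G(\lambda_k)$, whatever $\Pi$ holds. So $R-\tilde R\ge\sum_k\lambda_k(Q_{k+1}-Q_k)$.

The function $\Phi(Q)=(Q_+)^2/(2\epsilon)$ has a $(1/\epsilon)$-Lipschitz derivative, with $\Phi'(Q_k)=\lambda_k$. Also $|Q_{k+1}-Q_k|\le L/N$. Therefore
$$R-\tilde R\ge\Phi(Q_N)-\frac{L^2}{2\epsilon N}=\Phi(Q_N)-\frac L2N^{-1/3}.$$
This gives the bound on the return. Since $R-\tilde R\le2L$, it also gives $(Q_N)_+^2\le5L\epsilon$. Hence $V-\tilde V=Q_N\le3LN^{-1/3}$.

The last assertion follows from the monotonicity of $h$ and its uniform continuity on compact subsets of $\mathbb R\times(0,\infty)$. ∎
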